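\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,dsfont,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\blacksquare$\par\medskip}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\one{\mathds{1}}
\def\hyb{{L_1/\ell_1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the dwell-time conditions for the stability and $L_1/\ell_1$ performance of uncertain impulsive linear positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Briat's range dwell-time theorem. The theorem concerns an internally positive linear impulsive plant in feedback with uncertainties of gain at most one that commute with given diagonal scalings. It states that two timer-dependent linear inequalities imply asymptotic stability and a bound on the hybrid $L_1/\ell_1$-gain. The proof opens the loop and drives the plant with the absolute values of its inputs. One telescoping sum along this response yields both conclusions, with no reduction to a worst-case uncertainty and no separate stability theorem. The estimate holds for every solution, whose existence is taken for granted as in the original. The gain inequality is non-strict, and an example shows that it has to be. The same argument gives the minimum dwell-time theorem and, for constant or delay-periodic scalings, covers constant delays with nonzero initial history.
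\end{abstract}

\section{Introduction}

Positive systems can be analyzed with storage functions and supply rates that are linear rather than quadratic. This form of dissipativity theory \cite{Willems:72} was developed for hybrid systems in \cite{Haddad:02}. It leads to linear programs for robust $L_1$ analysis \cite{Briat:13} and for dwell-time stability \cite{Briat:16}; see also \cite{Vladu:26} for general cones. Briat \cite{Briat:18} combined these lines of work for uncertain impulsive systems in linear fractional form. His main result is the range dwell-time criterion \cite[Theorem~6]{Briat:18}, from which the results of that paper on minimum dwell-time, delays and interval observers are derived.

The only proof of this criterion known to us is the original one. It is a dissipation calculation along the closed-loop trajectory, and it relies on three further facts.
\begin{enumerate}
\item The signals can be taken nonnegative, although the uncertainties need not be positive operators. For this, \cite{Briat:18} refers to the worst-case analysis in \cite{Colombino:16}.
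\item The closed loop is stable. This is invoked in the proof but not established there. Without uncertainty it is a separate theorem, proved with transition matrices and a discrete-time Lyapunov function \cite[Theorem~4]{Briat:18n}.
\item The state tends to zero under integrable inputs. This is used to sum over an infinite horizon.
\end{enumerate}
The homotopy argument of \cite[Theorem~5.1]{Khong:15} does not supply these facts. It requires a positive closed loop and a strict constraint on the uncertainty channel, and neither is available here.

The proof below needs none of the three in advance. We work with the \emph{open-loop} response $\bar x$ to the absolute values of the initial state and of all the inputs, including those produced by the uncertainties. This response is nonnegative by construction, so the dissipation calculation applies to it and can be stopped after any jump by dropping a nonnegative term. Its value just before a jump also bounds the true state over the whole preceding interval, up to a constant. Stability and performance are then two terms of the same inequality.

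The dissipation calculation itself is that of \cite{Briat:18,Briat:18n}. The bound $|Gu|\le G|u|$ for a positive linear map $G$ is classical, and comparison with positive systems is a standard tool in robust stability; see e.g.\ \cite{Son:96,Son:22}. Truncation of signals is equally standard \cite{Desoer:75}. Deducing stability from summability is in the spirit of Datko's theorem, of which \cite{Briat:26} gives an impulsive version, but no such theorem is used here. Our contribution is the observation that a single open-loop majorant replaces all three facts above.\\

\noindent\textbf{Notations.} Inequalities and absolute values are componentwise, $\one$ is a vector of ones and $\col$ stacks vectors. We write $\|v\|:=\one^T|v|$ for a vector and use the induced norm for matrices. For a pair $u=(u_c,u_d)$ of a continuous-time and a discrete-time signal, and for impulse times $t_1<t_2<\ldots$, we set
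\[
\|u\|_{[N]}:=\int_0^{t_N}\|u_c(t)\|\,dt+\sum_{k=1}^N\|u_d(k)\|,\qquad
\|u\|_\hyb:=\|u_c\|_{L_1}+\|u_d\|_{\ell_1}.
\]

\noindent\textbf{Outline.} Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:main} contains the main proof, its minimum dwell-time variant and two examples. Delays are treated in Section~\ref{sec:delay}.

\section{Preliminaries}\label{sec:prel}

Let $0=t_0<t_1<\ldots$ with $t_k\to\infty$. The dwell-times are $T_k:=t_{k+1}-t_k$, and the timer is $\tau(t):=t-t_k$ for $t\in(t_k,t_{k+1}]$. The \emph{plant} is
\begin{equation}\label{eq:plant}
\begin{bmatrix}\dot x(t)\\ z_{c,\Delta}(t)\\ z_c(t)\end{bmatrix}
=M_c(\tau(t))\begin{bmatrix}x(t)\\ w_{c,\Delta}(t)\\ w_c(t)\end{bmatrix},
\qquad
\begin{bmatrix}x(t_k^+)\\ z_{d,\Delta}(k)\\ z_d(k)\end{bmatrix}
=M_d\begin{bmatrix}x(t_k)\\ w_{d,\Delta}(k)\\ w_d(k)\end{bmatrix}
\end{equation}
for almost all $t>0$ and all $k\ge1$, with $x(0)=x(0^+)=x_0\in\mathbb{R}^n$. Here
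\[
M_c(\tau)=\begin{bmatrix}A(\tau)&G_c(\tau)&E_c(\tau)\\ C_{c,\Delta}&H_{c,\Delta}&F_{c,\Delta}\\ C_c&H_c&F_c\end{bmatrix},
\qquad
M_d=\begin{bmatrix}J&G_d&E_d\\ C_{d,\Delta}&H_{d,\Delta}&F_{d,\Delta}\\ C_d&H_d&F_d\end{bmatrix},
\]
and $M_c$ is continuous. We abbreviate $w=(w_c,w_d)$ and $w_\Delta=(w_{c,\Delta},w_{d,\Delta})$, and define $z$ and $z_\Delta$ likewise. For any \emph{data} $(x_0,w_\Delta,w)$ with locally integrable inputs, the plant has a unique \emph{response} $(x,z_\Delta,z)$ with $x$ absolutely continuous on each $(t_k,t_{k+1}]$. The response is linear in the data.

\begin{definition}
The plant is internally positive if nonnegative data produce a nonnegative response.
\end{definition}
This holds when $A(\tau)$ is Metzler and all the other blocks are nonnegative, but only the definition will be used.

The loop is closed by
\begin{equation}\label{eq:loop}
w_{c,\Delta}=\Delta_cz_{c,\Delta},\qquad w_{d,\Delta}=\Delta_dz_{d,\Delta}.
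\end{equation}

\begin{definition}
An uncertainty is a pair of maps $\Delta_c:L_1\to L_1$ and $\Delta_d:\ell_1\to\ell_1$ such that $\|\Delta_cu\|_{L_1}\le\|u\|_{L_1}$ and $\|\Delta_du\|_{\ell_1}\le\|u\|_{\ell_1}$ for all $u$. The maps need not be positive or linear.
\end{definition}
A causal map is extended to locally integrable signals in the usual way, by $P\Delta u=P\Delta Pu$ for every truncation $P$ to a finite horizon. A noncausal map is allowed as well, in which case \eqref{eq:loop} requires its argument to lie in its domain $L_1$ or $\ell_1$. A \emph{solution} consists of data and their response satisfying \eqref{eq:loop}. Existence of solutions is taken for granted in \cite{Briat:18}. Our statements apply to every solution, and uniqueness is not needed.

\begin{definition}
Let $\mu_c(\cdot)>0$ be a vector-valued function of the timer and $\mu_d>0$ a vector. Let $S_c$ and $S_d$ be the multiplications by $\diag(\mu_c(\tau(t)))$ and $\diag(\mu_d)$. The pair $S=(S_c,S_d)$ is a $D$-scaling for an uncertainty if $S_c$ is a bounded operator on $L_1$, $S_c\Delta_c=\Delta_cS_c$ and $S_d\Delta_d=\Delta_dS_d$.
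\end{definition}

\begin{definition}
The system \eqref{eq:plant}--\eqref{eq:loop} has a hybrid $L_1/\ell_1$-gain of at most $\gamma$ if there is an increasing unbounded function $v$ with $v(0)=0$ such that every solution with $\|w\|_\hyb<\infty$ satisfies
\[
\|z\|_\hyb\le\gamma\|w\|_\hyb+v(\|x_0\|).
\]
\end{definition}
This inequality is printed with ``$<$'' in \cite{Briat:18}. For $x_0\ne0$ the difference is absorbed by enlarging $v$. For $x_0=0$ the strict version cannot be meant: it fails for the zero solution, and also for nonzero inputs in Example~\ref{ex:equality}.

\section{Stability and performance of uncertain positive impulsive systems}\label{sec:main}

\subsection{Range dwell-time}

The following is \cite[Theorem~6]{Briat:18}, supplemented with the explicit estimate \eqref{eq:main}. Conditions \eqref{eq:flow} and \eqref{eq:jump} are conditions (7) and (8) of that paper with some terms moved to the right-hand side.

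\begin{theorem}[Range dwell-time]\label{th:range}
Let the plant be internally positive and let $0\le\Tmin\le\Tmax<\infty$. Suppose that a differentiable\footnote{Such a $\zeta$ is absolutely continuous, which is all we need in order to integrate. This is obvious if $\zeta$ is $C^1$. In general, positivity forces $C_{c,\Delta},C_c\ge0$ (take zero inputs and let $t\downarrow0$), so \eqref{eq:flow} gives $\dot\zeta\le-A^T\zeta\le K\one$ for some constant $K$. Then $\zeta(\tau)-K\tau\one$ is monotone, so $\dot\zeta$ is integrable. An everywhere differentiable function with integrable derivative is the integral of its derivative \cite[Theorem~7.21]{Rudin:87}.} function $\zeta:[0,\Tmax]\to\mathbb{R}^n$ with $\zeta(0)>0$, weights $\mu_c(\cdot),\mu_d>0$ and scalars $\epsilon,\gamma>0$ satisfy
\begin{align}
\begin{bmatrix}\zeta(\tau)^T&\mu_c(\tau)^T&\one^T\end{bmatrix}M_c(\tau)
&\le\begin{bmatrix}-\dot\zeta(\tau)^T&\mu_c(\tau)^T&\gamma\one^T\end{bmatrix},\label{eq:flow}\\
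\begin{bmatrix}\zeta(0)^T&\mu_d^T&\one^T\end{bmatrix}M_d
&\le\begin{bmatrix}\zeta(\theta)^T-\epsilon\one^T&\mu_d^T&\gamma\one^T\end{bmatrix}\label{eq:jump}
\end{align}
for all $\tau\in[0,\Tmax]$ and $\theta\in[\Tmin,\Tmax]$. Put $a:=\max_{0\le\tau\le\Tmax}\|A(\tau)\|$.

Take any impulse sequence with $T_k\in[\Tmin,\Tmax]$ and any uncertainty for which $S$ is a $D$-scaling. Then every solution with $\|w\|_\hyb<\infty$ satisfies
\begin{equation}\label{eq:main}
\epsilon e^{-a\Tmax}\sum_{k\ge0}\ \sup_{t_k<t\le t_{k+1}}\|x(t)\|+\|z\|_\hyb
\ \le\ R:=\zeta(0)^T|x_0|+\gamma\|w\|_\hyb.
\end{equation}
In particular, the system is asymptotically stable and has a hybrid $L_1/\ell_1$-gain of at most $\gamma$.
\end{theorem}

\begin{proof}
\emph{Open the loop.} Fix a solution, and let $(\bar x,\bar z_\Delta,\bar z)\ge0$ be the response of the plant alone to the data $\bar d:=(|x_0|,|w_\Delta|,|w|)$. If $|d|\le\bar d$, then $\bar d\pm d\ge0$, so the response to $d$ is bounded in absolute value by $(\bar x,\bar z_\Delta,\bar z)$. Thus $|z_\Delta|\le\bar z_\Delta$ and $|z|\le\bar z$. The same bound holds if the continuous-time inputs of the solution are switched off after a time $t$. The state then obeys $\dot y=Ay$, $y(t)=x(t)$, until the next jump, so Gr\"onwall's inequality in reverse time gives
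\begin{equation}\label{eq:back}
\|x(t)\|\le e^{a(s-t)}\|y(s)\|\le e^{a(s-t)}\|\bar x(s)\|,\qquad t_k<t\le s\le t_{k+1}.
\end{equation}

\emph{Sum.} Let $V(t):=\zeta(\tau(t))^T\bar x(t)$. Multiply \eqref{eq:flow} by $\col(\bar x,|w_{c,\Delta}|,|w_c|)\ge0$, and multiply \eqref{eq:jump}, at $\theta=T_{k-1}$, by $\col(\bar x(t_k),|w_{d,\Delta}(k)|,|w_d(k)|)\ge0$. Since $|z_\Delta|\le\bar z_\Delta$ and $|z|\le\bar z$, we get, for almost all $t$ and all $k\ge1$ respectively,
\begin{align*}
\dot V+\|S_cz_{c,\Delta}\|+\|z_c\|&\le\|S_cw_{c,\Delta}\|+\gamma\|w_c\|,\\
V(t_k^+)-V(t_k)+\epsilon\|\bar x(t_k)\|+\|S_dz_{d,\Delta}\|+\|z_d\|&\le\|S_dw_{d,\Delta}\|+\gamma\|w_d\|.
\end{align*}
Integrate the first line over $(0,t_N)$ and add the second for $k=1,\ldots,N$. The terms in $V$ add up to $\zeta(0)^T\bar x(t_N^+)-\zeta(0)^T|x_0|\ge-\zeta(0)^T|x_0|$. Hence
\begin{equation}\label{eq:sum}
\epsilon\sum_{k=1}^N\|\bar x(t_k)\|+\|z\|_{[N]}\le R+r_N,\qquad r_N:=\|Sw_\Delta\|_{[N]}-\|Sz_\Delta\|_{[N]}.
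\end{equation}

\emph{Close the loop.} We have $\|S_c\Delta_cu\|_{L_1}=\|\Delta_cS_cu\|_{L_1}\le\|S_cu\|_{L_1}$. Apply this to $z_{c,\Delta}$ truncated at $t_N$ if $\Delta_c$ is causal, and to $z_{c,\Delta}\in L_1$ itself otherwise. Doing the same for $\Delta_d$ gives $\limsup_Nr_N\le0$. Now let $N\to\infty$ in \eqref{eq:sum} and use \eqref{eq:back} with $s=t_{k+1}$ to obtain \eqref{eq:main}.

The second term of \eqref{eq:main} gives the gain bound. For $w=0$, the first shows that $\sup_t\|x(t)\|$ is at most a fixed multiple of $\|x_0\|$, and that $x(t)\to0$ because the terms of a convergent series tend to zero.
\end{proof}

\subsection{Minimum dwell-time}

Unbounded dwell-times need only a different choice of $s$ in \eqref{eq:back}. The next result is \cite[Theorem~7]{Briat:18}, with the unspecified argument $\theta$ in that statement read as $\bar T$.

\begin{theorem}[Minimum dwell-time]\label{th:min}
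Let the plant be internally positive, and let $M_c$ and $\mu_c$ be constant for $\tau\ge\bar T>0$. Suppose that the hypotheses of Theorem~\ref{th:range} on $\zeta,\mu_c,\mu_d,\epsilon,\gamma$ hold with $\Tmin=\Tmax=\bar T$, and that
\begin{equation}\label{eq:tail}
\begin{bmatrix}\zeta(\bar T)^T&\mu_c(\bar T)^T&\one^T\end{bmatrix}M_c(\bar T)
\le\begin{bmatrix}-\epsilon\one^T&\mu_c(\bar T)^T&\gamma\one^T\end{bmatrix}.
\end{equation}
Then, for any impulse sequence with $T_k\ge\bar T$ and any uncertainty for which $S$ is a $D$-scaling, the system is asymptotically stable and has a hybrid $L_1/\ell_1$-gain of at most $\gamma$.
\end{theorem}

\begin{proof}
Set $\zeta(\tau):=\zeta(\bar T)$ for $\tau>\bar T$ and repeat the previous calculation. On $\Omega:=\{t:\tau(t)>\bar T\}$, condition \eqref{eq:tail} adds $\epsilon\|\bar x\|$ to the left-hand side of the inequality for $\dot V$. Therefore
\[
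\epsilon\sum_{k\ge1}\|\bar x(t_k)\|+\epsilon\int_\Omega\|\bar x(s)\|\,ds+\|z\|_\hyb\le R,
\]
which contains the gain bound. Let $t\in(t_k,t_{k+1}]$. If $t_{k+1}\le t+2\bar T$, use \eqref{eq:back} with $s=t_{k+1}$. Otherwise, average \eqref{eq:back} over $s\in[t+\bar T,t+2\bar T]\subset\Omega$. In both cases
\[
\|x(t)\|\le e^{2a\bar T}\Bigg(\sum_{j:\,t_j\ge t}\|\bar x(t_j)\|+\frac1{\bar T}\int_{\Omega\cap[t,\infty)}\|\bar x(s)\|\,ds\Bigg).
\]
The right-hand side is at most a fixed multiple of $R$ and tends to zero as $t\to\infty$.
\end{proof}

\subsection{Examples}

Two examples explain the conventions of Section~\ref{sec:prel}. In both, all signals are scalar, $M_d=0$, $x_0=0$, $w_d=0$ and $\zeta=\mu_c=\mu_d=\epsilon=\gamma=1$. The entries of $M_c$ that are not mentioned are zero. Conditions \eqref{eq:flow} and \eqref{eq:jump} hold by inspection.

\begin{example}\label{ex:equality}
Let $F_c=1$. Then $z_c=w_c$, so $\|z\|_\hyb=\gamma\|w\|_\hyb$ for every $w_c\in L_1$. The gain inequality cannot be made strict.
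\end{example}

\begin{example}
Let $H_{c,\Delta}=F_{c,\Delta}=1$, so that $z_{c,\Delta}=\Delta_cz_{c,\Delta}+w_c$, and let $w_c$ be the indicator function of $[0,1)$. If $\Delta_c$ is the identity, there is no solution, so existence does not follow from \eqref{eq:flow}--\eqref{eq:jump}. If $\Delta_c$ is the unit delay with zero history, then $z_{c,\Delta}\equiv1\notin L_1$. Theorem~\ref{th:range} thus covers loops whose internal signals are not integrable, which a strict small-gain condition would exclude.
\end{example}

\section{Positive impulsive systems with delays}\label{sec:delay}

Let $C_{c,\Delta}=C_{d,\Delta}=I$ and let $H_{c,\Delta},H_{d,\Delta},F_{c,\Delta},F_{d,\Delta}$ vanish. Replace \eqref{eq:loop} by
\begin{equation}\label{eq:delay}
w_{c,\Delta}(t)=x(t-h_c),\qquad w_{d,\Delta}(k)=x(t_{k-h_d}),
\end{equation}
where $h_c>0$ and $h_d\in\mathbb{Z}_{\ge0}$. The history consists of an integrable function $\phi$, which gives $x$ on $[-h_c,0)$, and of vectors $\psi_j$, which stand for $x(t_j)$ when $1-h_d\le j\le0$. A delay with nonzero history does not map zero to zero, so it is not an uncertainty in the above sense. The proofs, however, use the loop only through $r_N$.

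\begin{corollary}[Constant delays]
Assume the hypotheses of Theorem~\ref{th:range} or Theorem~\ref{th:min} on the plant, on the dwell-times and on $\zeta,\mu_c,\mu_d,\epsilon,\gamma$, where $\mu_c,\mu_d\ge0$ now suffices. Assume that $m(t):=\mu_c(\tau(t))$ is bounded, measurable and $h_c$-periodic, as is the case for constant $\mu_c$. Then the estimates in that theorem and its proof hold for \eqref{eq:plant}, \eqref{eq:delay} with $R$ replaced by $R+\beta$, where
\[
\beta:=\int_0^{h_c}m(t)^T|\phi(t-h_c)|\,dt+\sum_{j=1-h_d}^{0}\mu_d^T|\psi_j|.
\]
In particular, the delay system is asymptotically stable and $\|z\|_\hyb\le\gamma\|w\|_\hyb+\zeta(0)^T|x_0|+\beta$.
\end{corollary}

\begin{proof}
Inequalities \eqref{eq:back} and \eqref{eq:sum}, as well as the variant of \eqref{eq:sum} used for Theorem~\ref{th:min}, involve only the plant and need only nonnegative weights. In $\|Sw_\Delta\|_{[N]}$, the terms coming from the history contribute at most $\beta$. After a shift by $h_c$ and $h_d$, and since $m(t+h_c)=m(t)$, the remaining terms contribute at most $\|Sz_\Delta\|_{[N]}$. Hence $r_N\le\beta$ for all $N$, and we conclude as before.
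\end{proof}

The choice $\mu_d^T=\zeta(0)^TG_d+\one^TH_d$ turns \eqref{eq:jump} into the jump condition used for delay systems in \cite[Section~4]{Briat:18}.

\section{Conclusion}

The range dwell-time theorem of \cite{Briat:18} follows from one finite-horizon sum along the open-loop response to the absolute values of the data. Positivity enters only through its definition, and the uncertainty only through an upper bound on $\limsup_Nr_N$. The argument therefore applies unchanged to any other feedback for which such a bound is available.

\end{document}
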